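# Variational Inference for Sequential Data with Misspecified Future Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference algorithms for sequential latent-variable models often learn an approximator of the future likelihood, to stop their errors from growing exponentially with the length $T$ of the data. Existing polynomial-time guarantees assume that an accurate approximator is given, or that the family being fitted is exactly right. We determine how wrong the family may be. Suppose that the log future likelihoods are within $\eta$ of an unknown linear function of $d$ features. We give an algorithm that samples the posterior and computes an arbitrarily tight variational bound at cost $\mathrm{poly}(T,d)\exp(O((d\eta^2\log d)^{1/3}))$. We also prove that every algorithm needs $\exp(\Omega(\min\{T,(d\eta^2)^{1/3}\}))$ queries. When $T$ and $d$ are polynomially related, polynomial cost is possible if and only if $\eta=O(\log d/\sqrt d)$. If the features describe only a proposal distribution, the threshold falls to $1/\sqrt{Td}$, up to logarithmic factors. Modelling the future likelihood therefore removes the length of the data from the accuracy that inference requires.

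## 1. Introduction

Black-box variational inference is difficult on long sequences because small errors at individual steps multiply. Kim et al. (2020) addressed this by training a second approximator next to the proposal. It estimates the *future likelihood*, the probability of the remaining observations given the current latent prefix. The same object is called a twist in sequential Monte Carlo and a value function in guided generation.

Once an approximator is accurate up to a constant factor, inference takes polynomial time (Sinclair & Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026a). The difficulty is to obtain one. Its training targets are themselves inference problems, and the family being fitted never contains the truth. Fitting backwards in time may amplify the error at every step. It is thus unclear whether learning future likelihoods removes the exponential dependence on $T$ or only moves it into training.

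In this paper, we answer this question for log-linear families, which include networks with a trainable last layer. We compare a family that approximates the future likelihood with one that approximates only the one-step posterior, as a proposal does. The table summarizes the results. It omits logarithmic factors, polynomial prefactors, and the caps on the exponents that apply when $T$ is small.

| The family approximates | Largest $\eta$ allowing polynomial cost | Logarithm of the cost |
|---|---|---|
| the future likelihood | $1/\sqrt d$ | $(d\eta^2)^{1/3}$ |
| the one-step posterior | $1/\sqrt{Td}$ | between $(Td\eta^2)^{1/3}$ and $T\eta^2+(Td\eta^2)^{1/2}$ |

Section 2 sets up the problem, and Section 3 presents the algorithm. Section 4 states the upper and lower bounds, and Section 5 relates them to earlier work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. State-space model

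Fix observations $x=x_{1:T}$ with $T\ge2$. The latent variables $z_1,\dots,z_T$ take values in an alphabet of size $A$, and transitions may depend on the entire history. For a prefix $h=z_{1:t}$, write

$$
\gamma(h)=p(x_{1:t},z_{1:t}),\qquad \Gamma(h)=p(x_{t+1:T}\mid x_{1:t},z_{1:t}).
$$

We assume $\gamma>0$. The future likelihood $\Gamma$ equals $1$ on full sequences. With $ha$ denoting $h$ followed by the symbol $a$, it satisfies

$$
\gamma(h)\Gamma(h)=\sum_a\gamma(ha)\Gamma(ha). \tag{1}
$$

The evidence is $Z=p(x)=\Gamma(\emptyset)$. The posterior $\pi$ has conditionals $\pi(a\mid h)\propto\gamma(ha)\Gamma(ha)$.

### 2.2. Black-box inference

Every prefix has a feature vector $f(h)\in\mathbb R^d$ with Euclidean norm at most $1$, which may depend on all of $x$. A *query* at $h$ returns $\gamma(h)$ and $f(h)$.

An algorithm performs **$\varepsilon$-inference** if it returns

- an estimate $\hat Z$ with $|\hat Z/Z-1|\le\varepsilon$ with probability at least $3/4$, and
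- a latent sequence whose law is within $\varepsilon$ of $\pi$ in total variation.

When $\mathbb E\hat Z=Z$, the quantity $\mathbb E\log\hat Z$ is a variational lower bound on $\log Z$. The IWAE objective (Burda et al., 2016) and the filtering objective (Maddison et al., 2017) have this form.

**Definition 1** (Accuracy of a family). *Let $0<\eta\le1$ and $R\ge4$. A model satisfies $(\mathrm F_\eta)$ if there are vectors $\psi_1,\dots,\psi_{T-1}$ of norm at most $R$ such that, for every prefix $ha$ of length $t<T$,*

$$
|\log\Gamma(ha)-\langle\psi_t,f(ha)\rangle|\le\eta .
$$

*It satisfies $(\mathrm P_\eta)$ if there are such vectors and an arbitrary function $c$ with*

$$
|\log\Gamma(ha)-c(h)-\langle\psi_t,f(ha)\rangle|\le\eta .
$$

The algorithm knows $\eta$ and $R$, but not $\psi$ or $c$.

The second condition concerns the proposal $q_\psi(a\mid h)\propto\gamma(ha)e^{\langle\psi_t,f(ha)\rangle}$, where $\psi_T=0$. It holds if $|\log(\pi(a\mid h)/q_\psi(a\mid h))|\le\eta$ everywhere, and it implies the same inequality with $2\eta$. By Hoeffding's lemma and the chain rule, it also implies

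$$
\mathrm{KL}(q_\psi\,\|\,\pi)\le T\eta^2/2. \tag{2}
$$

## 3. Variational Inference using Self-Corrected Estimates

Our algorithm combines particle sweeps, which turn rough predictions into accurate labels, with regressors, which turn accurate labels into rough predictions. It has a mode for each condition in Definition 1. The *target* of a prefix $ha$ is

$$
y(ha)=\begin{cases}\log\Gamma(ha)&\text{in mode F},\\ \log\Gamma(ha)-\log\Gamma(ha_0)&\text{in mode P},\end{cases}
$$

where $a_0$ is a fixed symbol.

### 3.1. Particle sweeps

In mode F, a *sweep* from a prefix $h_0$ starts with $N$ copies of $h_0$, each of weight $1/N$. It repeats the following steps until the particles have length $T$.

1. Replace each particle $(h,W)$ by its $A$ children $(ha,\,W\gamma(ha)/\gamma(h))$.
2. Obtain a prediction $\hat y$ of the target of each child, with $\hat y=0$ at length $T$. Let $S$ be the sum of $We^{\hat y}$ over the children.
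3. Draw $N$ children independently with probabilities $We^{\hat y}/S$. Give each the weight $Se^{-\hat y}/N$.

In mode P, a sweep runs this procedure $N$ times with one particle and divides the final weights by $N$. The two modes are twisted sequential Monte Carlo and importance sampling, respectively.

For a prediction error $b$, define

$$
K=Te^{2b}\ \text{ in mode F},\qquad K=e^{Tb^2}\ \text{ in mode P}. \tag{3}
$$

**Lemma 1.** *Let the predictions be produced by any randomized, history-dependent procedure. The final particles $(z^i,W^i)$ satisfy, for every function $g$,*

$$
\mathbb E\sum_iW^ig(z^i)=\sum_{z\text{ extending }h_0}\frac{\gamma(z)}{\gamma(h_0)}\,g(z). \tag{4}
$$

*In particular, $U=\sum_iW^i/\Gamma(h_0)$ has mean $1$. If every prediction is within $b$ of its target, then $U\ge e^{-2Tb}$. If in addition $N\ge K$, then $\operatorname{Var}U\le K/N$.*

### 3.2. Regressors that ask for labels

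**Definition 2.** *An **$(m,b)$-regressor** receives prefixes one at a time and predicts their targets. Before predicting, it may ask for a label of the current prefix, at most $m$ times in total. If all labels so far were within $2\eta$ of their targets, its prediction must be within $b$ of the target.*

For a log-linear family, represent $ha$ by $u=f(ha)$ in mode F and by $u=f(ha)-f(ha_0)$ in mode P. Fix an integer $1\le k\le d$, and put

$$
\sigma=4\eta,\qquad \lambda=7\sqrt{d/k},\qquad m=\big\lceil 2k(2ed/k)^k\log(dR/\eta)\big\rceil. \tag{5}
$$

The regressor stores its labelled inputs $(u_i,\tilde y_i)$ and maintains the polytope

$$
\Theta=\{\psi:\ \|\psi\|_\infty\le R,\ \ |\langle\psi,u_i\rangle-\tilde y_i|\le\sigma\text{ for all }i\}.
$$

On input $u$, it computes the interval $\{\langle\psi,u\rangle:\psi\in\Theta\}$ by linear programming. If this interval is longer than $2\lambda\sigma$ and fewer than $m$ labels have been used, it asks for a label and updates $\Theta$. It then predicts the midpoint of the current interval, or $0$ if $\Theta$ is empty.

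**Lemma 2.** *Assume $(\mathrm F_\eta)$ in mode F or $(\mathrm P_\eta)$ in mode P. On prefixes of any fixed length, this procedure is an $(m,b)$-regressor with $b=30\eta\sqrt{d/k}$.*

In mode F, the number of labels grows like $e^{k\log d}$, while the cost of a sweep grows like $e^{O(\eta\sqrt{d/k})}$. Balancing the two gives the cube root in our bound.

### 3.3. The algorithm in a general form

We call the algorithm *self-corrected inference* (SCI). It keeps one regressor for each length $t<T$ and runs an $N$-particle sweep from the empty prefix, using the regressors for all predictions. It returns the total final weight $\hat Z$ and a final particle drawn in proportion to its weight.

When a regressor asks for the label of $ha$, the current sweep is suspended. SCI runs $r$ new sweeps from $ha$, each with $\lceil32K/\eta^2\rceil$ particles. It estimates $\log\Gamma(ha)$ by the median of the logarithms of their total weights. In mode P, it does the same for $ha_0$ and subtracts. These sweeps may in turn trigger requests at longer prefixes.

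**Lemma 3.** *Run SCI with any $(m,b)$-regressors. Let $\delta\in(0,1)$, and let $r$ be the least odd integer that is at least $2\log_2(2mT/\delta)$. Then $\mathbb E\hat Z=Z$, and the number of queries is always*

$$
O\big(ATN+AT^2Km\,\eta^{-2}\log(2mT/\delta)\big). \tag{6}
$$

*Moreover, SCI can be coupled with a run whose predictions are all within $b$ of their targets, so that the two runs agree with probability at least $1-\delta$.*

The lemma does not use linearity, so it applies to every family that admits a regressor. It also gives amortization. If the same $\psi_t$ serve a whole dataset, the regressors can be kept between sequences, and the second term of (6) is paid only once.

### 3.4. Relationship with temporal-difference training

Kim et al. (2020) fit their approximator to the one-step recursion (1). A label at length $t$ then inherits the prediction error at length $t+1$. Linear extrapolation can multiply a uniform label error by $\sqrt d$, so the direct error bound for such a scheme deteriorates like $d^{T/2}$.

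In SCI, errors at later steps affect the variance of a sweep but not its mean. Additional particles remove them, and every regression starts again from labels of accuracy $O(\eta)$.

## 4. Theoretical Analysis

Write $\Lambda=\log(2ed)$. Our first result bounds the cost of inference, including all training.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, SCI with suitable parameters performs $\varepsilon$-inference and satisfies*

$$
\mathbb E\hat Z=Z,\qquad \log Z-\varepsilon\le\mathbb E\log\hat Z\le\log Z.
$$

*It uses $\mathrm{poly}(A,T,d,1/\varepsilon,\log R)\cdot e^{O(E)}$ queries, where*

$$
E=(d\eta^2\Lambda)^{1/3}\ \text{ under }(\mathrm F_\eta),\qquad E=T\eta^2+\eta\sqrt{Td\Lambda}\ \text{ under }(\mathrm P_\eta).
$$

Each prediction requires at most four linear programs with $d$ variables and $O(m+d)$ constraints. The computation therefore obeys a bound of the same form.

The next result holds for all randomized adaptive algorithms, even those that know every feature vector in advance.

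**Theorem 2.** *Let $A=2$ and $R\ge\max\{4,d\}$. Each of the two tasks in $\frac14$-inference requires at least $2^{\ell-1}-1$ queries in the worst case, where*

$$
\ell=\Big\lfloor\min\big\{T,\ (d\eta^2/16)^{1/3}\big\}\Big\rfloor\quad\text{under }(\mathrm F_\eta),
$$

$$
\ell=\bigg\lfloor\frac1{16}\min\Big\{\Big(\frac{T}{\log T}\Big)^{1/2},\ \Big(\frac{Td\eta^2}{\log T}\Big)^{1/3}\Big\}\bigg\rfloor\quad\text{under }(\mathrm P_\eta).
$$

Enumeration takes $2^T$ queries. Under $(\mathrm F_\eta)$, the two theorems thus determine the exponent up to a factor $O(\Lambda^{1/3})$, apart from polynomial prefactors. For example, a family that is accurate up to a fixed constant factor has cost $\mathrm{poly}(T)\exp(\tilde\Theta(d^{1/3}))$ for all $T\ge d^{1/3}$. At the boundary of polynomial cost, the logarithmic gap disappears.

**Corollary 1.** *Let $d\to\infty$, with $A=2$, $R=d$, $T=d^{\Theta(1)}$ and $\eta=\eta(d)$.*

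1. *Under $(\mathrm F_\eta)$, $\frac14$-inference has polynomial cost if and only if $\eta=O(\log d/\sqrt d)$.*
2. *Under $(\mathrm P_\eta)$, it has polynomial cost if $\eta\sqrt{Td}=O(\sqrt{\log d})$, and only if $\eta\sqrt{Td}=O(\log d\,\sqrt{\log\log d})$.*

The second part limits what a good variational family can guarantee. Take $\eta=(\log d)^2/\sqrt{Td}$. By (2), the family contains a proposal whose KL divergence from the *entire* posterior is at most $(\log d)^4/(2d)$, which tends to zero. Nevertheless, no algorithm can always find such a proposal with polynomially many queries, since sampling from it would solve the sampling task. A family that approximates the future likelihood tolerates errors about $\sqrt T$ times larger.

## 5. Related Works

Future likelihoods are learned by Guarniero et al. (2017), Heng et al. (2020), Kim et al. (2020), Lawson et al. (2022) and Zhao et al. (2024). Polynomial guarantees for inference with a *given* approximator go back to Sinclair & Jerrum (1989), and were developed by Rohatgi et al. (2025) and Golowich et al. (2026a). Zhu & Lu (2026) show that a one-step Bellman error of $O(1/T)$ suffices, and prove exponential lower bounds for constant error. Golowich et al. (2026b) use learning at test time to accelerate sampling, starting from an oracle that is already accurate up to a bounded factor. Theorem 1 needs no initial approximator. Lemma 1 is a standard martingale calculation (Del Moral, 2004), and the idea of repeatedly correcting rough weights by sampling appears in Jerrum et al. (2004).

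The closest learning result is that of Foster et al. (2025). They give a polynomial-time algorithm for KL-regularized reinforcement learning when the optimal autoregressive policy is exactly log-linear, which corresponds to $(\mathrm P_\eta)$ with $\eta=0$. Their setting allows noisy rewards, which we do not treat. Our results add the thresholds for misspecification and the separation between the two kinds of family. The recursive structure of SCI follows Du et al. (2020b), where a gap between action values stops errors from propagating. Here particle sweeps play that role, and no gap is needed. Definition 2 is a form of "knows what it knows" learning (Li et al., 2008). The proof of Lemma 2 combines the tensor-power method of Alon (2009) with a determinant step from Khachiyan (1996).

Nearly orthogonal features underlie the lower bounds for misspecified linear models of Du et al. (2020a) and Lattimore et al. (2020), who identified the $\sqrt d$ amplification of errors. Our lower bound under $(\mathrm F_\eta)$ adapts their construction. In inference, the hidden state must also carry most of the posterior mass, and this leads to the cube root. The bound under $(\mathrm P_\eta)$ requires a new construction, which separates hypotheses by small steps along *every* path. Its use of moves tangent to a level set is borrowed from the games of Kohn & Serfaty (2006).

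## 6. Conclusion

We have determined the cost of inference with a misspecified log-linear model of the future likelihood, up to a factor $(\log d)^{1/3}$ in the exponent. We have also located the boundary of polynomial cost up to a constant. The tolerated error does not shrink with the length of the data, whereas for a proposal family it must shrink like $1/\sqrt T$.

The analysis assumes a uniform error bound and a known $\eta$. Its constants are not tuned for practice, and we report no experiments. Under $(\mathrm P_\eta)$, we have found the threshold up to logarithmic factors, but we have not closed the gap between the exponents beyond it.

## A. Proof of Lemma 1

Define $G(h)=\sum_{z\text{ extending }h}\gamma(z)g(z)/\gamma(h)$. Step 1 preserves $\sum WG(h)$ exactly. Given the past and the current predictions, step 3 preserves it in expectation. This proves (4).

Now consider mode F, and let $M=\sum W\Gamma(h)$ before a round. After the round, this sum equals $M'=(S/N)\sum_{i=1}^NY_i$. Here the $Y_i$ are conditionally independent copies of $Y=\Gamma e^{-\hat y}$, evaluated at a sampled child. We have $S\,\mathbb EY=M$ and $e^{-b}\le Y\le e^b$. Hence $M'\ge e^{-2b}M$, which gives $U\ge e^{-2Tb}$.

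Since $(Y-e^{-b})(e^b-Y)\ge0$,

$$
\mathbb EY^2\le2\cosh(b)\,\mathbb EY-1\le\cosh^2(b)\,(\mathbb EY)^2 .
$$

The conditional second moment of $M'$ is therefore at most $(1+\sinh^2(b)/N)M^2$. Using $\sinh^2 b\le e^{2b}/4$ and $N\ge K$,

$$
\operatorname{Var}U\le e^{K/(4N)}-1\le K/N .
$$

In mode P, each run has one particle, so all children in a round share a parent $h$. Then $Y/\Gamma(ha_0)\in[e^{-b},e^b]$, and the common factor cancels in $M'/M$. After division by $\Gamma(h_0)$, the weight of each run is at least $e^{-2Tb}$ and has second moment at most $\cosh^{2T}(b)\le e^{Tb^2}$. Each run has conditional mean $1$ given the earlier runs. The runs are thus uncorrelated, and their average has variance at most $K/N$. ∎

## B. Proof of Lemma 2

In both modes, $\|u\|\le2$ and the target is within $2\eta$ of $\langle\psi_t,u\rangle$. If the labels are within $2\eta$ of their targets, then $\psi_t\in\Theta$ at all times. The midpoint of an interval of length at most $2\lambda\sigma$ is then within $\lambda\sigma+2\eta\le b$ of the target. After a label is added, the interval has length at most $2\sigma$. It remains to show that the limit of $m$ labels never blocks a request.

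Let $u_1,\dots,u_n$ be inputs whose intervals were longer than $2\lambda\sigma$, where the first $n-1$ were labelled. We show that $n\le m$.

Let $\Delta_j$ be the difference of the two points of $\Theta$ that attain the endpoints for $u_j$, divided by $2\sigma$. With $\rho=\sqrt dR/\sigma\ge1$,

$$
\langle\Delta_j,u_j\rangle>\lambda,\qquad |\langle\Delta_j,u_i\rangle|\le1\ \ (i<j),\qquad \|\Delta_j\|\le\rho. \tag{7}
$$

Work in the space of symmetric $k$-tensors, whose dimension is $D=\binom{d+k-1}{k}\le(2ed/k)^k$. Since $49\ge2e^3$, we have $\lambda^{2k}\ge e^2D$. Put $\bar u_j=u_j^{\otimes k}$ and $\bar\Delta_j=\Delta_j^{\otimes k}$, and define

$$
V_0=\rho^{-2k}I,\qquad V_j=\frac{DV_{j-1}+\bar u_j\bar u_j^\top}{D+1}.
$$

The matrix $V_{j-1}$ is a convex combination of $V_0$ and the $\bar u_i\bar u_i^\top$ with $i<j$. Thus (7) gives $\bar\Delta_j^\top V_{j-1}\bar\Delta_j\le1$. By the Cauchy–Schwarz inequality,

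$$
\bar u_j^\top V_{j-1}^{-1}\bar u_j\ge\langle\bar\Delta_j,\bar u_j\rangle^2\ge\lambda^{2k}\ge e^2D .
$$

Consequently,

$$
\frac{\det V_j}{\det V_{j-1}}=\Big(\frac D{D+1}\Big)^{D}\Big(1+\frac{\bar u_j^\top V_{j-1}^{-1}\bar u_j}{D}\Big)\ge e .
$$

On the other hand, $V_n\preceq4^kI$, so $\det V_n/\det V_0\le(2\rho)^{2kD}$. It follows that $n\le2kD\log(2\rho)\le m$. ∎

## C. Proof of Lemma 3

A sweep from a prefix of length $t$ consults only regressors for greater lengths. The recursion is therefore well defined, and no regressor receives an input while it waits for a label. There are at most $mT$ requests, and hence at most $2mT$ medians. A sweep with $N'$ particles makes $O(ATN')$ queries of its own. This proves (6). Unbiasedness follows from Lemma 1, which allows arbitrary predictions.

Define an *ideal run* with the same random numbers. In it, each median that estimates some $\log\Gamma(h)$ is replaced by the nearest point of $[\log\Gamma(h)-\eta,\ \log\Gamma(h)+\eta]$. All labels in this run are within $2\eta$ of their targets, so all predictions are within $b$.

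Condition on the history at the start of any labelling sweep of the ideal run. Lemma 1 gives $\operatorname{Var}U\le\eta^2/32$. By Chebyshev's inequality, with probability at least $7/8$ we have $|U-1|\le\eta/2$, and hence $|\log U|\le\eta$.

A median is altered only if at least half of its $r$ sweeps fail this test. By successive conditioning and a union bound over subsets of the sweeps, this has probability at most $2^r8^{-r/2}=2^{-r/2}$. Number the medians in the order in which their computations begin. A further union bound shows that some median is altered with probability at most $2mT\,2^{-r/2}\le\delta$. If none is altered, the ideal and actual runs coincide. ∎

## D. Proof of Theorem 1

We may assume $\eta\ge1/(Td)$. Raising $\eta$ to this value preserves Definition 1 and changes $E$ by $O(1)$. Use the regressors of Lemma 2, with

$$
N=\big\lceil 8K(1+2Tb)^2/\varepsilon^2\big\rceil,\qquad \delta=\varepsilon/(20T\sqrt dR).
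$$

Let $U=\hat Z/Z$, and let $U^*$ be its value in the ideal run. By Lemma 1, $\operatorname{Var}U^*\le\varepsilon^2/(8(1+2Tb)^2)$.

**Evidence.** Chebyshev's inequality and Lemma 3 give $\Pr(|U-1|>\varepsilon)\le1/8+\delta\le1/4$.

**Sampling.** For a set $B$ of sequences, let $\nu(B)$ be its share of the final weight in the ideal run. That run outputs an element of $B$ with probability $\mathbb E\nu(B)$, whereas (4) gives $\pi(B)=\mathbb E[U^*\nu(B)]$. The total variation error of SCI is therefore at most $\mathbb E|U^*-1|+\delta\le\varepsilon$.

**Variational bound.** The upper bound is Jensen's inequality. For the lower bound, note that predictions always have magnitude at most $2\sqrt dR$, and targets at most $2R+2$. All prediction errors are thus at most $5\sqrt dR$, and Lemma 1 gives $-\log U\le10T\sqrt dR$ in every run.

In the ideal run, $U^*\ge e^{-2Tb}$. On $[e^{-2Tb},1]$, convexity gives $-\log u\le(1+2Tb)(1-u)$. Hence

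$$
-\mathbb E\log U\le(1+2Tb)\,\mathbb E|U^*-1|+10\,\delta\,T\sqrt dR\le\frac{\varepsilon}{\sqrt8}+\frac\varepsilon2\le\varepsilon .
$$

**Cost.** By (5) and (6), the number of queries is at most $Ke^{k\Lambda}$ times a polynomial in $A,T,d,1/\varepsilon$ and $\log R$.

Under $(\mathrm F_\eta)$, take $k=\lceil(d\eta^2/\Lambda^2)^{1/3}\rceil\le d$. Then $k\Lambda\le E+\Lambda$ and $b\le30E$.

Under $(\mathrm P_\eta)$, take $k=\min\{d,\lceil\eta\sqrt{Td/\Lambda}\rceil\}$. Then $k\Lambda\le E+\Lambda$ and $Tb^2=900\,T\eta^2d/k\le900E$.

Since $e^\Lambda=2ed$, equation (3) gives the claim in both cases. ∎

## E. Proof of Theorem 2

We first isolate the source of hardness. A *needle family* of size $n$ consists of a fully supported prior $P_0$ on $\{0,1\}^T$ and $n$ positive $P_0$-martingales $M_J(h)$ with $M_J(\emptyset)=4$. We require that the sets

$$
E_J=\{z\in\{0,1\}^T:M_J(z)\ne1\}
$$

be pairwise disjoint.

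Model $J$ has $\gamma(h)=P_0(h)$ on proper prefixes and $\gamma(z)=P_0(z)M_J(z)$ on full sequences. In other words, only the last observation is informative, and its density is $M_J(z)$. In this model, $Z=4$ and $\Gamma(h)=M_J(h)$ on proper prefixes. The *null model* has $M\equiv1$ and $Z=1$, and satisfies Definition 1 with $\psi=0$. All models share the same features.

**Lemma 4.** *An algorithm that performs either task of $\frac14$-inference on all these models makes at least $n/2-1$ queries in the worst case.*

*Proof.* Suppose it makes at most $Q$ queries, and run it on the null model. Call $J$ *touched* if a query or the output sequence lies in $E_J$. At most $Q+1$ indices are touched, so some $J$ is touched with probability at most $(Q+1)/n$. When $J$ is not touched, the run on model $J$ with the same random numbers is identical.

For estimation, $\hat Z\le5/4$ with probability at least $3/4$ on the null model, while $\hat Z\ge3$ with probability at least $3/4$ on model $J$. For sampling, model $J$ has $\pi(E_J)\ge3/4$, so the output must lie in $E_J$ with probability at least $1/2$. In either case, $(Q+1)/n\ge1/2$. ∎

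For the next lemmas, let $\ell\ge1$. Suppose that we have a list of $2^\ell$ unit vectors in $\mathbb R^d$ whose pairwise inner products have magnitude at most $\mu$. For each $s\le\ell$, assign different entries $v_w$ of the list to the strings $w\in\{0,1\}^s$. Our families are indexed by $J\in\{0,1\}^\ell$.

**Lemma 5.** *If $\ell\le T$, $R\ge2\ell$ and $\eta\ge2\ell\mu$, there is a needle family of size $2^\ell$ whose models satisfy $(\mathrm F_\eta)$.*

*Proof.* Let $P_0$ be uniform. For $h$ of length $t$, put $s=\min\{t,\ell\}$ and

$$
M_J(h)=1+3\cdot2^s\,\mathbf 1\{h_{1:s}=J_{1:s}\}.
$$

This is a needle family. Take $f(h)=v_{h_{1:s}}$ and $\psi_t=\log(1+3\cdot2^s)\,v_{J_{1:s}}$. The approximation is exact when $h_{1:s}=J_{1:s}$. Since $\log(1+3\cdot2^\ell)\le2\ell$, the error elsewhere is at most $2\ell\mu$, and $\|\psi_t\|\le R$. ∎

In that construction, a single step eliminates half of the remaining indices, at the price of a large change in $\log M_J$. For $(\mathrm P_\eta)$, we spread this step over many small ones. The elimination must finish on every path, because an algorithm can choose which paths to query. The surviving martingale must also stay small enough for the next elimination.

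**Lemma 6.** *Let $H\ge4$, $0<X\le H-2$, $0<\beta\le1/2$ and $L=\lfloor16H\log H/\beta^2\rfloor$. There are a fully supported prior on $\{0,1\}^L$ and two martingales, both starting at $e^X$, such that:*

1. *each step multiplies each martingale by a factor in $[1-\beta,1+\beta]$;*
2. *on every path, one martingale ends at $1$ and the other ends in $(1,e^{X+2}]$.*

*Proof.* For $\omega\in(0,1]$ and $m_0,m_1\ge1$, define

$$
\Phi_\omega(m_0,m_1)=(1-\omega)\log\frac{m_0+m_1}{2}+\frac\omega2(\log m_0+\log m_1).
$$

This function is nonnegative. By the inequality of arithmetic and geometric means, it is nonincreasing in $\omega$. At step $j=0,1,\dots$, we use

$$
\omega_j=\min\{1,(1+\tau)^j/H\},\qquad \tau=\beta^2/(4H).
$$

*Construction.* Suppose that the current values $m_0,m_1$ both exceed $1$. Set

$$
\alpha_i=(1-\omega_j)\frac{m_i}{m_0+m_1}+\frac{\omega_j}2,\qquad(\xi_0,\xi_1)=\frac{(\alpha_1,-\alpha_0)}{\max\{\alpha_0,\alpha_1\}}.
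$$

Then $\xi_0>0>\xi_1$, $\max_i|\xi_i|=1$ and $\sum_i\alpha_i\xi_i=0$.

The next bit moves each $m_i$ to $m_i(1+\zeta\xi_i)$, where $\zeta\in\{\zeta_+,-\zeta_-\}$. Each of $\zeta_+,\zeta_-$ is the largest number in $(0,\beta]$ for which the corresponding move keeps both values at least $1$. Give the two outcomes probabilities $\zeta_-/(\zeta_++\zeta_-)$ and $\zeta_+/(\zeta_++\zeta_-)$. Then $\mathbb E\zeta=0$, so both processes are martingales.

Call a step *final* if one value reaches $1$. The other value increases in that step, so it exceeds $1$. After a final step, both values are frozen and the remaining bits are fair. Every earlier step has $|\zeta|=\beta$.

*Decrease of the potential.* Apply $\log(1+y)\le y$ to the first term of $\Phi_{\omega_j}$. Apply $\log(1+y)\le y-y^2/4$, valid for $|y|\le1/2$, to the others. For either outcome, $\Phi_{\omega_j}$ changes by at most

$$
\zeta\sum_i\alpha_i\xi_i-\frac{\omega_j\zeta^2}{8}=-\frac{\omega_j\zeta^2}{8}.
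$$

Thus, if steps $0,\dots,j-1$ were not final, the values after step $j$ satisfy

$$
0\le\Phi_{\omega_j}\le X-\frac{\beta^2}8\sum_{i<j}\omega_i. \tag{8}
$$

*Termination.* The sequence $\omega_j$ reaches $1$ within $8H\log H/\beta^2+1$ steps. By (8), at most $8H/\beta^2$ further steps can be non-final. Every path therefore has a final step within $8H(\log H+1)/\beta^2+2\le16H\log H/\beta^2$ steps.

*The survivor.* Suppose that step $j$ is final and leaves the values $1$ and $e^{X'}$. Then $\Phi_{\omega_j}\ge(1-\omega_j/2)X'-\log2$. Since $\omega_{i+1}-\omega_i\le\tau\omega_i$,

$$
\frac{\beta^2}{8}\sum_{i<j}\omega_i\ge\frac H2\Big(\omega_j-\frac1H\Big).
$$

Substituting these two bounds into (8) and using $X+2\le H$ gives

$$
\Big(1-\frac{\omega_j}2\Big)X'\le X+\log2+\frac12-\frac{\omega_jH}2\le\Big(1-\frac{\omega_j}2\Big)(X+2).
$$

Hence $X'\le X+2$. ∎

**Lemma 7.** *If $T\ge256\,\ell^2\log(4\ell)$ and $\eta\ge32\,\ell\mu\sqrt{\log(4\ell)/T}$, there is a needle family of size $2^\ell$ whose models satisfy $(\mathrm P_\eta)$.*

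*Proof.* Put $H=4\ell$ and $\beta=8\ell\sqrt{\log(4\ell)/T}\le1/2$. Lemma 6 then has $L=\lfloor T/\ell\rfloor$. Divide the first $\ell L$ steps into $\ell$ stages of length $L$.

We maintain the following invariant. At the start of stage $s$, the prefix determines a string $w\in\{0,1\}^{s-1}$ and a number $X\in(0,2s]$. We have $M_J=e^X$ if $J$ extends $w$, and $M_J=1$ otherwise. Initially, $w$ is empty and $X=\log4$.

During stage $s$, use the prior from Lemma 6, which applies because $X\le2\ell\le H-2$. The indices extending $w0$ follow the first martingale, and those extending $w1$ follow the second. All other indices stay at $1$. Lemma 6 restores the invariant for the next stage. After stage $\ell$, append fair bits and freeze all values. On every path, exactly one index now has $M_J\ne1$, so this is a needle family.

For a step $h\to ha$ in stage $s$,

$$
\log M_J(ha)-\log M_J(h)=\sum_{i\in\{0,1\}}g_i(ha)\,\mathbf 1\{J_{1:s}=wi\},
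$$

where $w$ and the $g_i$ do not depend on $J$, and $|g_i|\le2\beta$. The length $t$ of $ha$ determines $s$, so we may set

$$
f(ha)=\frac{g_0(ha)v_{w0}+g_1(ha)v_{w1}}{4\beta},\qquad\psi_t=4\beta\,v_{J_{1:s}},\qquad c(h)=\log M_J(h).
$$

After the last stage, take $f=0$ and $\psi_t=0$, with the same $c$. Then $\|f\|\le1$ and $\|\psi_t\|\le2$. The error in Definition 1 is at most $(|g_0|+|g_1|)\mu\le4\beta\mu\le\eta$. ∎

*Proof of Theorem 2.* The claim is vacuous if $\ell=0$. Otherwise, draw $2^\ell$ vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has an inner product of magnitude greater than $\mu=2\sqrt{\ell/d}$ with probability at most $2e^{-2\ell}$. There are fewer than $4^\ell/2$ pairs, so some outcome has no such pair.

For the first value of $\ell$, we have $\ell\le T$, $2\ell\le d\le R$ and $2\ell\mu=4\sqrt{\ell^3/d}\le\eta$. Thus Lemma 5 applies.

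For the second value, we have $4\ell\le T$, $256\,\ell^2\log T\le T$ and $4096\,\ell^3\log T\le Td\eta^2$. Thus Lemma 7 applies.

In both cases, Lemma 4 gives the bound. ∎

## F. Proof of Corollary 1

Under either sufficient condition, $E=O(\log d)$, so Theorem 1 gives polynomial cost.

For necessity, we use the vectors of DeVore (2007). Fix an integer $j\ge1$, let $d$ be large, and put $\ell=\lceil j\log_2d\rceil$. Choose a prime $p\in[\sqrt d/2,\sqrt d]$. For each polynomial over $\mathbb F_p$ of degree at most $3j$, take the indicator of its graph in $\mathbb F_p^2$, divided by $\sqrt p$. This gives $p^{3j+1}\ge2^\ell$ unit vectors in dimension $p^2\le d$. Two distinct polynomials agree at no more than $3j$ points, so we may take $\mu=6j/\sqrt d$.

Because $T=d^{\Theta(1)}$ and $R=d$, the conditions on $T$ and $R$ in Lemmas 5 and 7 hold for large $d$. Their conditions on $\eta$ hold, respectively, when

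$$
\eta\ge C_j\frac{\log d}{\sqrt d}\qquad\text{and}\qquad\eta\ge C_j\frac{\log d\,\sqrt{\log\log d}}{\sqrt{Td}},
$$

where $C_j$ depends only on $j$.

Suppose that a necessary condition in the corollary fails. Then, for every $j$, the corresponding inequality holds for infinitely many $d$. For these $d$, Lemma 4 shows that at least $d^j/2-1$ queries are required. No polynomial can therefore bound the cost. ∎
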